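\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,hyperref}
\allowdisplaybreaks
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calK}{\mathcal{K}}\newcommand{\calP}{\mathcal{P}}\newcommand{\calU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
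\newcommand{\bal}{\bm{\alpha}}\newcommand{\bbe}{\bm{\beta}}\newcommand{\bth}{\bm{\theta}}
\newcommand{\bze}{\bm{\zeta}}\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\bSi}{\bm{\Sigma}}\newcommand{\bGa}{\bm{\Gamma}}\newcommand{\bXi}{\bm{\Xi}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\title{Cointegration with Sparse and Generative Priors:\\
Optimal Super-Consistency and the Size of Spurious Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cointegration analysis searches for a stationary linear combination of nonstationary time series. Its classical tool is a generalized eigenvalue problem, which degenerates when the number of series $n$ exceeds their length $T$. We study this regime when the cointegrating vector is $s$-sparse, lies in the range of a ReLU generative model, or belongs to any finite union of subspaces. In the rank-one Gaussian error-correction model with adjustment speed $\phi$ and an arbitrary unknown covariance matrix, we analyze a Rayleigh quotient constrained to the prior. For sparse vectors, its maximizer has error of order $s\log(en/s)/(\phi T)$, and we prove that this is the minimax rate. Its maximal value gives a test that is optimal including the constant: when $s/n\to0$, detection passes from impossible to consistent at $T\log\frac{2}{2-\phi}=2s\log\frac ns$. We also determine the strength of the best spurious sparse relation among independent random walks. Finally, for cointegrating regressions with serially dependent sub-Gaussian increments, a convex program attains the optimal rate, improving the known Lasso bounds by a factor of order at least $\sqrt s\log n$.
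\end{abstract}

\section{Introduction}

Prices, interest rates and many other series behave like random walks, while certain linear combinations of them are stationary. Such series are called cointegrated~\cite{EG,Joh}. The basic model with one cointegrating relation is
\begin{equation}\label{eq:model}
\bx_t-\bx_{t-1}=\bal\bbe^\top\bx_{t-1}+\bep_t,\qquad t=1,\ldots,T,\qquad \bx_0=\bm 0,
\end{equation}
where $\bx_t\in\bbR^n$ and the $\bep_t$ are independent $\mathcal N(\bm0,\bSi)$ vectors. If $\bal=\bm0$, every nonzero combination of the series is a random walk. If $\phi:=-\bbe^\top\bal\in(0,1]$, then $\bbe^\top\bx_t$ is a stable autoregression with coefficient $1-\phi$. One wishes to decide which case holds and, in the second case, to estimate $\bbe$.

For fixed $n$, both tasks are solved by a generalized eigenvalue problem (GEP), and $\bbe$ can be estimated at the super-consistent rate $1/T$~\cite{Joh}. For $n\ge T$, every path of length $T$ is a linear combination of the observed series, so unrestricted GEPs carry no information. A common remedy is to assume that $\bbe$ is sparse~\cite{dA,WC,GP}. To our knowledge, two basic questions about that model have remained open. How long must the series be for a sparse relation to be distinguished from a spurious one? How much of the super-consistency survives the search over supports?

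We answer both using an idea of Liu, Li and Chen~\cite{LLC}. They handle a GEP with a singular sample matrix by maximizing the Rayleigh quotient over a prior set, comparing the maximizer with the truth after clearing denominators, and bounding the resulting bilinear forms on a net of the prior. Accordingly, for a prior set $\calK\subseteq\bbR^n$, we consider
\begin{equation}\label{eq:gep}
\hat\rho=\max_{\bu\in\bbR^n}\ R(\bu):=\frac{\bu^\top\hat\bA\bu}{\bu^\top\hat\bB\bu}
\quad\text{s.t.}\quad \bu^\top\hat\bB\bu\neq0,\ \ \bu\in\calK,
\end{equation}
where $\hat\bA=\sum_t(\bx_t-\bx_{t-1})(\bx_t-\bx_{t-1})^\top$ and $\hat\bB=\sum_t\bx_t\bx_t^\top$. For a fixed $\bu$, this quotient is the Durbin--Watson ratio, which was used for unit root testing in~\cite{SB}.

\subsection{Related Work}

We review work on large cointegrated systems, on sparse cointegration, and on constrained GEPs.

\textbf{Large systems without a prior:} Zhang, Robinson and Yao~\cite{ZRY} estimate the cointegration space when $n$ grows more slowly than $\sqrt T$. Onatski and Wang~\cite{OW} explain why Johansen's test finds spurious relations when $n$ is proportional to $T$. Bykhovskaya and Gorin~\cite{BG} construct a valid test in that regime for Gaussian first-order systems with arbitrary covariance. It requires $T>2n$.

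\textbf{Sparse cointegration:} d'Aspremont~\cite{dA} formulated the search for small mean-reverting portfolios as a sparse GEP and studied algorithms for it. Penalized estimators appear in~\cite{WC,SW}. Gonzalo and Pitarakis~\cite{GP} study the detection of sparse cointegration and prove consistency for fixed $n$. Wijler~\cite{Wij} analyzes the Lasso with more unit root regressors than observations, and~\cite{CLMS} studies folded concave penalties when the regressors are themselves cointegrated.

The closest estimation result is due to Mei and Shi~\cite{MS}, who sharpen the rates of~\cite{Wij}. For regression on unit root predictors, their Theorem~1 bounds the $\ell_2$ and $\ell_1$ errors of the Lasso by
\begin{equation}\label{eq:ms}
O_{\bbP}\big(s^{3/2}(\log n)^{2+\nu}/T\big)\quad\text{and}\quad O_{\bbP}\big(s^{2}(\log n)^{2+\nu}/T\big),
\end{equation}
where $\nu\ge0$ reflects serial dependence. It assumes a well-conditioned covariance matrix, $n$ polynomial in $T$, and $s=o(T^{1/4})$. We know of no previous minimax lower bound for this problem.

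\textbf{GEPs with priors:} Statistical guarantees for sparse GEPs were obtained in~\cite{TWLZ}, and for generative priors in~\cite{LLC}. Both assume that the sample matrices are close, on the prior, to a deterministic pair. That assumption fails for Eq.~\eqref{eq:gep}, as we explain in Section~\ref{sec:novelty}.

\subsection{Contributions}

\begin{itemize}
\item We bound the error of every global solution to Eq.~\eqref{eq:gep}, for any finite union of subspaces and with no condition number in the bound. For sparse vectors we give a matching lower bound (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We find the detection threshold for sparse cointegration with its exact constant, and the first-order value of $\hat\rho$ for independent random walks (Theorem~\ref{thm:test} and Corollary~\ref{cor:spurious}).
\item For cointegrating regressions, we give a polynomial-time estimator with $\ell_2$ and $\ell_1$ errors of order $s\log(en/s)/T$ and $s^{3/2}\log(en/s)/T$ (Theorem~\ref{thm:alg}).
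\end{itemize}

\subsection{Notation}

Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bu\|_{\bSi}^2=\bu^\top\bSi\bu$. The standard basis vectors are $\be_i$, and $\calK_s$ is the set of vectors in $\bbR^n$ with at most $s$ nonzero entries. The letters $C,c$ stand for positive absolute constants that can change between occurrences. We abbreviate $a=1-\phi$ and $\tau=\phi T$.

\section{Preliminary}

This section fixes the model and the loss, and then describes what is new in the analysis. Examples of priors are collected in Appendix~\ref{app:inst}.

\subsection{Setup and Main Assumptions}

\begin{assumption}\label{as:prior}
The set $\calK$ is a union of $N$ linear subspaces, each of dimension at most $d$, where $d\ge1$. We call $H:=d+\log N$ its complexity.
\end{assumption}

Let $\calP_0$ be the set of laws~\eqref{eq:model} with $\bal=\bm0$. For $\phi\in(0,1]$, let $\calP_\phi(\calK)$ be the set of laws~\eqref{eq:model} with $\bbe\in\calK$ and $-\bbe^\top\bal=\phi$. In both sets $\bSi$ is an arbitrary positive definite matrix. No structure is imposed on $\bal$.

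Only the direction of $\bbe$ is identified, so we use the loss
\[
\sin_{\bSi}(\bu,\bbe):=\min_{t\in\bbR}\frac{\|t\bu-\bbe\|_{\bSi}}{\|\bbe\|_{\bSi}}\in[0,1].
\]

\begin{remark}
This is the sine of the angle in the inner product given by $\bSi$. It does not depend on the units of the series. It is within a constant factor of the Euclidean sine when $\bSi$ has bounded condition number.
\end{remark}

Our algorithmic result uses the following assumption in place of Eq.~\eqref{eq:model}. The choice $\bv=\be_1$ gives the regression of the first series on the others.

\begin{assumption}\label{as:reg}
We have $\bbe\in\calK_s$ and $\bv^\top\bbe=1$ for a known vector $\bv$. Moreover, for some $\kappa\ge1$ and $\sigma>0$:
\begin{itemize}
\item[(a)] There is a sequence of independent centered variables, with unit variance and sub-Gaussian norm at most $\kappa$, such that for every $\bh\perp\bv$ the vector $(\bh^\top(\bx_{t+1}-\bx_t))_{t=1}^{T-1}$ is a linear function of this sequence. Its covariance matrix lies between $\kappa^{-1}\|\bh\|^2\bI$ and $\kappa\|\bh\|^2\bI$.
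\item[(b)] The entries of $(\bbe^\top\bx_t)_{t=1}^T$ have a common mean, and its covariance matrix is at most $\sigma^2\bI$.
\end{itemize}
\end{assumption}

The dependence between the errors in (b) and the increments in (a) is unrestricted.

\subsection{Discussion on the Technical Novelty Compared to~\cite{LLC} and~\cite{MS}}\label{sec:novelty}

\begin{itemize}
\item The comparison argument for Theorem~\ref{thm:upper} comes from~\cite[Theorem~3.1]{LLC}, where a population eigengap supplies the curvature. Here $T^{-2}\hat\bB$ stays random even for fixed $n$. We obtain curvature from the $O(H)$ lowest frequencies, a device used for restricted eigenvalues in~\cite[Lemma~2]{MS}.
\item In~\cite{MS}, the product of the error with the regressors is bounded coordinatewise. We split it at the same frequency as the curvature. The low-frequency part is absorbed by the curvature, and a positivity argument controls the bias of the remainder (Lemma~\ref{lem:cross}). This saves a factor of order $\sqrt s\log n$.
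\item The lower bound for testing uses the truncated second moment method, as is done for spiked matrices in~\cite{BMVVX,PWBM}. The new ingredient is a determinant inequality (Lemma~\ref{lem:det}), which yields the exact constant on both sides of the threshold for every $\phi\in(0,1]$.
\end{itemize}

\section{Main Results}

We begin with the global solutions to Eq.~\eqref{eq:gep}. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:prior} hold. For every law in $\calP_\phi(\calK)$ and every $x\ge0$, with probability at least $1-Ce^{-x}$, every global solution $\hat\bu$ to Eq.~\eqref{eq:gep} satisfies
\[
\sin_{\bSi}(\hat\bu,\bbe)\le C\,\frac{H+x}{\phi T}.
\]
\end{theorem}

The estimator uses no knowledge of $\phi$, $\bal$ or $\bSi$. For a ReLU generative model with $k$ inputs and $\ell$ layers of width $w$, the error is of order $k\ell\log(w+1)/(\phi T)$. For sparse vectors the bound cannot be improved, as we prove in Appendix~\ref{app:lower}.

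\begin{theorem}\label{thm:lower}
For all $2\le s\le n$, $T\ge1$ and $\phi\in(0,1]$, up to absolute constants,
\[
\inf_{\tilde\bu}\ \sup_{\calP_\phi(\calK_s)}\bbE\sin_{\bSi}(\tilde\bu,\bbe)\ \asymp\ \min\Big\{1,\frac{s\log(en/s)}{\phi T}\Big\},
\]
where the infimum is over all estimators.
\end{theorem}

We turn to the optimal value $\hat\rho$. The risk of a test is its largest rejection probability over $\calP_0$ plus its largest acceptance probability over $\calP_\phi(\calK)$. Define
\[
\Psi(\phi):=\frac12\log\frac{2}{2-\phi}.
\]
In the next two statements, which are proved in Appendix~\ref{app:test}, all parameters may vary along the sequence of problems.

\begin{theorem}\label{thm:test}
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let Assumption~\ref{as:prior} hold with $d=o(\log N)$. If $T\Psi(\phi)\ge(1+\epsilon)\log N$, then the test that rejects when $\hat\rho\ge4(1-N^{-(2+\epsilon)/T})$ has risk tending to $0$.
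\item[(ii)] Let $\calK=\calK_s$ with $s\ge1$ and $s/n\to0$. If $T\Psi(\phi)\le(1-\epsilon)s\log(n/s)$, then every test has risk at least $1-o(1)$.
\end{itemize}
\end{theorem}

For $\calK_s$ with $s/n\to0$ we have $d=s$ and $\log N\sim s\log(n/s)$, so the two parts match. The critical length is $T=s\log(n/s)/\Psi(\phi)$. It equals $2s\log_2(n/s)$ for $\phi=1$, and is asymptotic to $4s\log(n/s)/\phi$ as $\phi\to0$.

\begin{corollary}\label{cor:spurious}
Let the series be independent standard Gaussian random walks, and let $\calK=\calK_s$. If $s/n\to0$ and $T\ge3s\log(n/s)$, then
\[
\frac{\hat\rho}{4\big(1-(s/n)^{2s/T}\big)}\longrightarrow1\quad\text{in probability.}
\]
\end{corollary}

Solving Eq.~\eqref{eq:gep} directly requires a search over $N$ subspaces. When a normalization $\bv^\top\bbe=1$ is known, Algorithm~\ref{alg} avoids this search. It combines low-frequency regression~\cite{Rob,MW} with the square-root Lasso~\cite{BCW}. As in the proof of Theorem~\ref{thm:upper}, the number of frequencies is proportional to the complexity of the prior.

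\begin{algorithm}[ht]
\caption{Low-Frequency Square-Root Lasso}\label{alg}
\textbf{Input}: $\bx_1,\ldots,\bx_T$, $\bv$, number of frequencies $J<T$, penalty $\lambda>0$\\
\textbf{1.} Form $\bXi\in\bbR^{J\times n}$ with $j$-th row $\sqrt{\frac{2}{JT}}\sum_{t=1}^{T-1}\sin\big(\frac{\pi jt}{T}\big)(\bx_{t+1}-\bx_t)^\top$.\\
\textbf{2.} Find $\check\bu\in\arg\min\{\|\bXi\bu\|+\lambda\|\bu\|_1:\ \bv^\top\bu=1\}$.\\
\textbf{Output}: $\check\bu$
\end{algorithm}

Step~2 is a second-order cone program. The following guarantee is proved in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{as:reg} hold. There are $C_\kappa,C'_\kappa$, depending only on $\kappa$, with the following property. If $J=\lceil C_\kappa s\log(en/s)\rceil<T$ and $\lambda=1/(4\sqrt{\kappa s})$, then for every $\gamma\in(0,1)$, with probability at least $1-\gamma-2e^{-s\log(en/s)}$,
\[
\|\check\bu-\bbe\|+\frac{\|\check\bu-\bbe\|_1}{\sqrt s}\le\frac{C'_\kappa\,\sigma}{\sqrt\gamma}\cdot\frac{s\log(en/s)}{T}.
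\]
\end{theorem}

\begin{remark}
The model of~\cite[Theorem~1]{MS}, including its intercept and serial dependence, satisfies Assumption~\ref{as:reg} whenever its shocks are sub-Gaussian. Indeed, take $\bx_t$ to be the response followed by the lagged predictors. Their Assumptions~2 and~3 bound the relevant spectral densities above and below. In this case Theorem~\ref{thm:alg} improves both rates in Eq.~\eqref{eq:ms} by a factor of order at least $\sqrt s\log n$, and needs only $J<T$. Their theorem also allows sub-exponential shocks, which we do not treat.
\end{remark}

\begin{remark}
The laws used to prove Theorem~\ref{thm:lower} satisfy Assumption~\ref{as:reg} with $\bv=\be_1$, $\sigma=\sqrt2/\phi$ and an absolute constant $\kappa$. For them, $\|\bu-\bbe\|\ge\sin_{\bSi}(\bu,\bbe)$. Hence the $\ell_2$ rate in Theorem~\ref{thm:alg} is optimal for $\sigma\ge\sqrt2$ whenever it is below one.
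\end{remark}

\section{Conclusion and Future Work}

A Rayleigh quotient constrained to a prior remains effective when its denominator has no deterministic limit. For sparse cointegration it attains the minimax estimation rate and the exact detection threshold.

Theorems~\ref{thm:upper}--\ref{thm:test} concern Gaussian first-order systems with one relation and no deterministic terms. Higher ranks and additional lags are natural next steps. We also leave open whether the detection threshold can be reached in polynomial time when $s$ grows.

\begin{thebibliography}{99}
\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{BCW} A.~Belloni, V.~Chernozhukov, L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
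\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price, A.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{BG} A.~Bykhovskaya, V.~Gorin. Cointegration in large VARs. \emph{Ann. Statist.}, 2022.
\bibitem{CLMS} H.~Chen, C.~Liao, Z.~Mei, Z.~Shi. Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617, 2026.
\bibitem{dA} A.~d'Aspremont. Identifying small mean-reverting portfolios. \emph{Quant. Finance}, 2011.
\bibitem{EG} R.~Engle, C.~Granger. Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica}, 1987.
\bibitem{GP} J.~Gonzalo, J.-Y.~Pitarakis. Detecting sparse cointegration. arXiv:2501.13839, version of March 2026.
\bibitem{Joh} S.~Johansen. Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. \emph{Econometrica}, 1991.
\bibitem{LLC} Z.~Liu, W.~Li, J.~Chen. Generalized eigenvalue problems with generative priors. \emph{NeurIPS}, 2024.
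\bibitem{LW} P.-L.~Loh, M.~Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 2012.
\bibitem{MS} Z.~Mei, Z.~Shi. On LASSO for high dimensional predictive regression. \emph{J. Econometrics}, 2024. arXiv:2212.07052.
\bibitem{MW} U.~M\"uller, M.~Watson. Testing models of low-frequency variability. \emph{Econometrica}, 2008.
\bibitem{OW} A.~Onatski, C.~Wang. Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica}, 2018.
\bibitem{PWBM} A.~Perry, A.~Wein, A.~Bandeira, A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.
\bibitem{Rob} P.~Robinson. Semiparametric analysis of long-memory time series. \emph{Ann. Statist.}, 1994.
\bibitem{RV} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
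\bibitem{SB} J.~Sargan, A.~Bhargava. Testing residuals from least squares regression for being generated by the Gaussian random walk. \emph{Econometrica}, 1983.
\bibitem{SW} S.~Smeekes, E.~Wijler. An automated approach towards sparse single-equation cointegration modelling. \emph{J. Econometrics}, 2021.
\bibitem{TWLZ} K.~M.~Tan, Z.~Wang, H.~Liu, T.~Zhang. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. \emph{J. R. Stat. Soc. B}, 2018.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem{Wij} E.~Wijler. A restricted eigenvalue condition for unit-root non-stationary data. arXiv:2208.12990, 2022.
\bibitem{WC} I.~Wilms, C.~Croux. Forecasting using sparse cointegration. \emph{Int. J. Forecast.}, 2016.
\bibitem{ZRY} R.~Zhang, P.~Robinson, Q.~Yao. Identifying cointegration by eigenanalysis. \emph{J. Amer. Statist. Assoc.}, 2019.
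\end{thebibliography}

\appendix

\section{Instances of Priors}\label{app:inst}

\begin{itemize}
\item \textbf{Sparse vectors.} For $\calK_s$ we have $d=s$ and $N=\binom ns$, so $H\le2s\log(en/s)$. The case $s=n$ is the unrestricted model.
\item \textbf{ReLU generative models.} Consider a network with $k$ inputs and $\ell$ ReLU layers of width at most $w$. As in~\cite{Bora}, each layer divides each affine piece into at most $\sum_{i\le k}\binom wi\le(w+1)^k$ pieces. The range is thus contained in a union $\calK$ with $d=k+1$ and $N\le(w+1)^{k\ell}$. The proof of Theorem~\ref{thm:upper} uses only $\hat\bu\in\calK$ and $R(\hat\bu)\ge R(\bbe)$. So if $\bbe$ lies in the range, one may maximize over the range itself.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper} (Error of Global Solutions)}\label{app:upper}

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:upper}}

Let $\bX,\bE\in\bbR^{T\times n}$ have rows $\bx_t^\top$ and $\bep_t^\top$. Let $\bS$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Put $\bD_b=\bI-b\bS$ and $\bD=\bD_1$, so that $R(\bu)=\|\bD\bX\bu\|^2/\|\bX\bu\|^2$. The matrices $\bD_b$ commute and have determinant one. From $\bD_a^{-1}=\sum_{i\ge0}a^i\bS^i$ and $\bD=\bD_a-\phi\bS$, we get
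\begin{equation}\label{eq:Da}
\|\bD_a^{-1}\|\le1/\phi,\qquad\|\bD_a^{-1}\|_F^2\le T/\phi,\qquad\|\bD\bD_a^{-1}\|\le2.
\end{equation}
The matrix $\bD^\top\bD$ has eigenvectors $(\sin\frac{(2j-1)\pi t}{2T+1})_{t\le T}$ and increasing eigenvalues $\omega_j=4\sin^2\frac{(2j-1)\pi}{4T+2}$, for $j=1,\ldots,T$. These are also the eigenvalues of $\bD\bD^\top$. We will use
\begin{equation}\label{eq:omega}
\frac{2j}{3T}\le\sqrt{\omega_j}\le\frac{\pi j}{T},\qquad
\sum_{j\ge1}\log\Big(1+\frac{b^2}{j^2}\Big)\le\int_0^\infty\log\Big(1+\frac{b^2}{y^2}\Big)dy=\pi b\quad(b\ge0).
\end{equation}

We need two standard tools. The first is the Hanson--Wright inequality~\cite{RV}. If $\bg$ has independent centered entries of sub-Gaussian norm at most $\kappa$, then for any square matrix $\bM$ and $y\ge0$, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:hw}
|\bg^\top\bM\bg-\bbE\,\bg^\top\bM\bg|\le C\kappa^2\big(\|\bM\|_F\sqrt y+\|\bM\|y\big).
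\end{equation}
The second concerns nets~\cite[Section~5.2.2]{Ver}. For $\delta\le1$, the unit sphere of a $d$-dimensional Euclidean space has a $\delta$-net of size at most $(3/\delta)^d$. The largest absolute value of a linear or quadratic form on the sphere is at most twice its largest absolute value on a $1/4$-net.

Below, $\calU$ is any fixed union of at most $N$ subspaces of dimension at most $d$. Taking a $1/4$-net for $\|\cdot\|_{\bSi}$ in each subspace gives at most $12^dN\le e^{3H}$ points.

\begin{lemma}\label{lem:quad}
There is an absolute constant $C_0\ge1$ such that for any $\bM\succeq0$ and $x\ge0$, with probability at least $1-2e^{-x}$, all $\bu\in\calU$ with $\|\bu\|_{\bSi}=1$ satisfy
\[
|(\bE\bu)^\top\bM\bE\bu-\tr\bM|\le\tfrac12\tr\bM+C_0\|\bM\|(H+x).
\]
\end{lemma}
\begin{proof}
For each net point, $\bE\bu\sim\mathcal N(\bm0,\bI)$. Apply Eq.~\eqref{eq:hw} with $y=3H+x$, take a union bound, and pass from the nets to the spheres. Then use $\|\bM\|_F^2\le\|\bM\|\tr\bM$ and the arithmetic--geometric mean inequality.
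\end{proof}

\begin{lemma}\label{lem:ar}
Let $\bz=\bD_a^{-1}\bze$ with $\bze\sim\mathcal N(\bm0,\bI)$. Then
\begin{equation}\label{eq:means}
\frac{T-1/\phi}{\phi(1+a)}\le\bbE\|\bz\|^2\le\frac{T}{\phi(1+a)},\qquad
\frac{2T-1}{1+a}\le\bbE\|\bD\bz\|^2\le\frac{2T}{1+a}.
\end{equation}
For $\eta\in(0,1)$, with probability at least $1-Ce^{-c\eta^2\tau}$, we have $2\phi(1-\eta)\|\bz\|^2\le\|\bD\bz\|^2\le3T$.
\end{lemma}
\begin{proof}
We have $\bbE z_t^2=(1-a^{2t})/(\phi(1+a))$ and $z_t-z_{t-1}=\zeta_t-\phi z_{t-1}$. Summing over $t$, and using $\sum_{t\ge0}a^{2t}\le1/\phi$ and $1+a+\phi=2$, gives Eq.~\eqref{eq:means}.

For the last claim we may assume $\eta^2\tau\ge4$. By Eq.~\eqref{eq:Da}, the matrix of $\|\bz\|^2$ as a form in $\bze$ has spectral norm at most $\phi^{-2}$ and squared Frobenius norm at most $T\phi^{-3}$. For $\|\bD\bz\|^2$ the corresponding bounds are $4$ and $16T$. By Eq.~\eqref{eq:hw}, with the stated probability,
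\[
\|\bz\|^2\le\Big(1+\frac\eta2\Big)\frac{T}{\phi(1+a)},\qquad
\Big|\|\bD\bz\|^2-\frac{2T}{1+a}\Big|\le\frac\eta2\cdot\frac{2T}{1+a}.
\]
The claim follows since $(1-\eta/2)/(1+\eta/2)\ge1-\eta$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\|\bbe\|_{\bSi}=1$, $\bze=\bE\bbe$ and $\bz=\bD_a^{-1}\bze$. Suppose that $J:=\lceil4C_0(H+x)\rceil\le T$. With probability at least $1-Ce^{-x}$, for all $\bh\in\calU$ and $\bw=\bD^{-1}\bE\bh$,
\[
\|\bE\bh\|^2\le2T\|\bh\|_{\bSi}^2,\qquad
T\|\bh\|_{\bSi}\le2\pi\sqrt J\|\bw\|,\qquad
|\bz^\top\bw|\le\frac{C\sqrt J}{\phi}\|\bw\|.
\]
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:quad} with $\bM=\bI$. For the second, apply that lemma to the orthogonal projector $\bM$ onto the first $J$ eigenvectors of $\bD\bD^\top$. This gives
\[
\|\bw\|^2=(\bE\bh)^\top(\bD\bD^\top)^{-1}\bE\bh\ge\frac{\|\bM\bE\bh\|^2}{\omega_J}\ge\frac{T^2}{\pi^2J^2}\cdot\frac J4\|\bh\|_{\bSi}^2.
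\]

For the third, let $\bP$ project onto the first $J$ eigenvectors of $\bD^\top\bD$, and write
\begin{equation}\label{eq:split}
\bz^\top\bw=(\bP\bz)^\top\bw+\bze^\top\bF\bE\bh,\qquad\bF:=\bD_a^{-\top}(\bI-\bP)\bD^{-1}.
\end{equation}
The matrix $\bP\bD_a^{-1}$ has rank $J$ and norm at most $1/\phi$. So Eq.~\eqref{eq:hw} gives $\|\bP\bz\|\le C\sqrt J/\phi$ with probability at least $1-2e^{-J}$.

The nonzero singular values of $(\bI-\bP)\bD^{-1}$ are $\omega_j^{-1/2}$ for $j>J$. Hence
\[
\|\bF\|\le\frac{3T}{2\phi J},\qquad\|\bF\|_F\le\frac{3T}{2\phi\sqrt J}.
\]
To bound the trace, write any $\by\in\bbR^T$ as $\bD^\top\bD_a^\top\bg$. Since $\bD_a=a\bD+\phi\bI$,
\[
\by^\top\bD^{-1}\bD_a^{-\top}\by=(\bD_a^\top\bg)^\top\bD^\top\bg
=a\|\bD^\top\bg\|^2+\phi(\|\bg\|^2-\bg^\top\bS\bg)\ge0.
\]
Summing this form over the eigenvectors of $\bD^\top\bD$, we obtain
\[
0\le\tr\bF=\tr\big((\bI-\bP)\bD^{-1}\bD_a^{-\top}\big)\le\tr(\bD^{-1}\bD_a^{-\top})=\sum_{1\le i\le t\le T}a^{t-i}\le T/\phi.
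\]

Fix $\bh$ with $\|\bh\|_{\bSi}=1$, and let $r=\bbe^\top\bSi\bh$. Then $\bE\bh=r\bze+\sqrt{1-r^2}\,\bze'$, where $\bze'$ is an independent standard Gaussian vector. Thus $\bze^\top\bF\bE\bh$ is a quadratic form in $(\bze,\bze')$ with mean $r\tr\bF$, whose matrix has the same spectral and Frobenius norms as $\bF$. By Eq.~\eqref{eq:hw} with $y=J$, its absolute value is at most $CT/\phi$ with probability at least $1-2e^{-J}$.

This expression is linear in $\bh$, and $J\ge3H+x$. A union bound over the nets therefore gives $|\bze^\top\bF\bE\bh|\le CT\|\bh\|_{\bSi}/\phi$ on all of $\calU$. Substitute into Eq.~\eqref{eq:split} and use the second bound of the lemma.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:upper}}

Rescale $\bal$ and $\bbe$ so that $\|\bbe\|_{\bSi}=1$, and let $J$ be as in Lemma~\ref{lem:cross}. Since the loss is at most one, we may assume $J\le c_0\tau$ for a small absolute constant $c_0$.

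Let $\calU$ be the image of $\calK$ under the linear map $\bu\mapsto\bu-(\bal^\top\bu/\bal^\top\bbe)\bbe$. Then $\hat\bu=b\bbe+\bh$ with $b\in\bbR$, $\bh\in\calU$ and $\bal^\top\bh=0$. Eq.~\eqref{eq:model} gives
\[
\bX\bbe=\bD_a^{-1}\bE\bbe=\bz,\qquad\bX\bh=\bD^{-1}\bE\bh=\bw.
\]
We work on the events of Lemma~\ref{lem:cross} and of Lemma~\ref{lem:ar} with $\eta=1/2$. As $x\le c_0\tau$, both hold with probability at least $1-Ce^{-x}$. In particular, $R(\bbe)\ge\phi$.

Clearing the denominator in $R(\hat\bu)\ge R(\bbe)$ yields $R(\bbe)\|b\bz+\bw\|^2\le\|b\bD\bz+\bE\bh\|^2$. The terms in $b^2$ cancel, so
\begin{align*}
\|\bw\|^2&\le2|b||\bz^\top\bw|+\frac1\phi\big(2|b|\|\bD\bz\|\|\bE\bh\|+\|\bE\bh\|^2\big)\\
&\le\frac C\phi\big(|b|\sqrt J\|\bw\|+|b|T\|\bh\|_{\bSi}+T\|\bh\|_{\bSi}^2\big)
\le\frac{C|b|\sqrt J}{\phi}\|\bw\|+\frac{CJ}{\tau}\|\bw\|^2.
\end{align*}
For small $c_0$, the last term is at most $\|\bw\|^2/2$. Hence $\|\bw\|\le C|b|\sqrt J/\phi$, and so $\|\bh\|_{\bSi}\le C|b|J/\tau$. Since $\hat\bu\ne\bm0$, this forces $b\ne0$. Finally, $\sin_{\bSi}(\hat\bu,\bbe)\le\|\bh\|_{\bSi}/|b|\le CJ/\tau$.\qed

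\section{Proof of Theorem~\ref{thm:lower} (Minimax Rate)}\label{app:lower}

The upper bound follows by integrating the tail in Theorem~\ref{thm:upper}. For the lower bound, put $p=n-1$ and $q=s-1$.

At least $(2p/q)^q$ vectors in $\bbR^p$ have exactly $q$ nonzero entries, each equal to $\pm q^{-1/2}$. Two of them at distance less than $1/4$ differ in fewer than $q/16$ coordinates. So each is that close to at most $\sum_{i\le q/16}\binom pi2^i\le(32ep/q)^{q/16}$ of them. Greedy selection gives a $1/4$-separated set of size $M$ with
\[
\log M\ge0.4\,q\log(ep/q)\ge0.2\,s\log(en/s).
\]
If $M<9$, use the nine points $j\be_1/4$ with $|j|\le4$ instead. We may thus also assume $M\ge9$.

Scale this set by $\delta=\min\{1,\log M/(9\tau)\}$ and draw $\bth$ uniformly from it. Take $\bSi=\bI$, $\bal=-\phi\be_1$ and $\bbe_{\bth}=(1,-\bth)$. These laws belong to $\calP_\phi(\calK_s)$. Write $\bX=[\by,\bW]$. The columns of $\bW$ are independent standard random walks, and
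\[
\bD_a\by=\phi\bS\bW\bth+\bg,\qquad\bg\sim\mathcal N(\bm0,\bI),
\]
where $\bth,\bW,\bg$ are independent. The second moment matrix of $\bD_a\by$ is at most $\bI+\phi^2\delta^2\bS(\bD^\top\bD)^{-1}\bS^\top$. Let $\mathsf h$ denote differential entropy. The Gaussian maximum entropy bound, $\|\bS\|\le1$ and Eq.~\eqref{eq:omega} bound the mutual information by
\[
I(\bth;\bX)=I(\bth;\bD_a\by\mid\bW)\le\mathsf h(\bD_a\by)-\mathsf h(\bg)
\le\frac12\sum_j\log\Big(1+\frac{\phi^2\delta^2}{\omega_j}\Big)\le\frac{3\pi}{4}\delta\tau\le\frac{\log M}{3}.
\]
By Fano's inequality, every guess of $\bth$ errs with probability at least $1-\frac13-\frac{\log2}{\log9}\ge\frac13$.

The sine is a metric on lines, and for $\bth\ne\bth'$,
\[
\sin_{\bI}(\bbe_{\bth},\bbe_{\bth'})=\frac{\|\bbe_{\bth}\wedge\bbe_{\bth'}\|}{\|\bbe_{\bth}\|\|\bbe_{\bth'}\|}\ge\frac{\|\bth-\bth'\|}{2}\ge\frac\delta8.
\]
An estimate with loss below $\delta/16$ therefore identifies $\bth$. Hence the expected loss is at least $\delta/48$.\qed

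\section{Proof of Theorem~\ref{thm:test} (Detection Threshold)}\label{app:test}

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:test}}

On $[0,1]$ we have $\frac14\le\Psi'\le\frac12$, so $2T\Psi(\phi)\le\tau\le4T\Psi(\phi)$. Let $\xi_j(\bu)$ be the coordinates of $\bD\bX\bu$ in an orthonormal eigenbasis of $\bD\bD^\top$. Define
\[
f(\bu):=\frac{\phi}{1+a}\,\bu^\top(\hat\bA-2\phi\hat\bB)\bu=\sum_{j=1}^T(1-q_j)\xi_j(\bu)^2,\qquad
q_j:=\frac{2}{1+a}\Big(a+\frac{\phi^2}{\omega_j}\Big)>0.
\]
Then $R(\bu)\ge2\phi$ implies $f(\bu)\ge0$. By Eq.~\eqref{eq:omega},
\begin{equation}\label{eq:q}
1-\phi\le q_j\le1+5\tau^2/j^2.
\end{equation}
Comparing entries also gives the identity
\begin{equation}\label{eq:id}
\bD_b^\top\bD_b=b\bD^\top\bD+(1-b)^2\bI+b(1-b)\be_T\be_T^\top.
\end{equation}

\begin{lemma}\label{lem:det}
For $\phi\in(0,1]$ and $t\in[0,1]$, we have $\prod_{j=1}^T\big(1-t(1-q_j)\big)\ge\frac12\exp\big(2\sqrt t\,T\Psi(\phi)\big)$.
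\end{lemma}
\begin{proof}
Put $y=\phi/2$, $A=1-ty/(1-y)\ge0$ and $B=4ty^2/(1-y)$. Then $(1-t(1-q_j))\omega_j=A\omega_j+B$. Since $\prod_j\omega_j=1$, the product equals $\det(A\bD^\top\bD+B\bI)$. Let
\[
\mu=\tfrac12\big(\sqrt{B+4A}+\sqrt B\big)=\sqrt{1-ty}+\frac{y\sqrt t}{\sqrt{1-y}},\qquad b=1-\frac{\sqrt B}{\mu}\in[0,1].
\]
Then $\mu^2b=A$ and $\mu^2(1-b)^2=B$. By Eq.~\eqref{eq:id} and the matrix determinant lemma, the product equals
\[
\mu^{2T}\Big(1-b(1-b)\sum_{i=0}^{T-1}b^{2i}\Big)\ge\frac{\mu^{2T}}{1+b}\ge\frac{\mu^{2T}}2.
\]
As a function of $v=\sqrt t\in[0,1]$, $\mu$ is concave, with endpoint values $1$ and $(1-y)^{-1/2}=e^{\Psi(\phi)}$. Hence $\mu\ge1-v+ve^{\Psi(\phi)}\ge e^{v\Psi(\phi)}$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\phi\in(0,1]$, $\eta\in(0,1)$ and $H\le\tau$. For every law in $\calP_0$,
\[
\bbP(\hat\rho\ge2\phi)\le2e^{-\tau}+\sqrt2\,N(3/\eta^3)^d\exp\big(-T\Psi(\phi)+C\eta\tau\big).
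\]
\end{lemma}
\begin{proof}
We cap the large weights so that a coarse net suffices. Let $\tilde q_j=\min\{q_j,\eta^{-2}\}$ and $\tilde f(\bu)=\sum_j(1-\tilde q_j)\xi_j(\bu)^2\ge f(\bu)$. We have $|1-\tilde q_j|\le\eta^{-2}$, and by Eq.~\eqref{eq:q},
\[
\sum_j|1-\tilde q_j|\le\tau+\int_0^\infty\min\{\eta^{-2},5\tau^2/y^2\}\,dy\le C\tau/\eta.
\]
Here $\bD\bX=\bE$. Apply Lemma~\ref{lem:quad} with $x=\tau$ to the form with weights $|1-\tilde q_j|$. With probability at least $1-2e^{-\tau}$, it gives $|\tilde f(\bu)|\le C\tau\eta^{-2}\|\bu\|_{\bSi}^2$ on $\calK$.

Take an $\eta^3$-net of the $\bSi$-unit sphere in each subspace. On the above event, $\tilde f$ changes by at most $C\eta\tau$ when a unit vector is moved to its nearest net point. So if also $\hat\rho\ge2\phi$, some net point has $\tilde f\ge-C\eta\tau$.

At a fixed net point the $\xi_j$ are independent standard normals. Eq.~\eqref{eq:q} gives $q_j/\tilde q_j\le1+5\eta^2\tau^2/j^2$. By Eq.~\eqref{eq:omega} and Lemma~\ref{lem:det} with $t=1$,
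\[
\bbE e^{\tilde f/2}=\prod_j\tilde q_j^{-1/2}\le\sqrt2\exp\big(-T\Psi(\phi)+C\eta\tau\big).
\]
Markov's inequality and a union bound finish the proof.
\end{proof}

Let $\bbP_0$ be the law with $\bal=\bm0$ and $\bSi=\bI$. For a Euclidean unit vector $\bbe$, let $\bbP_{\bbe}$ be the law with $\bal=-\phi\bbe$ and $\bSi=\bI-\frac\phi2\bbe\bbe^\top$. Write $L_{\bbe}=d\bbP_{\bbe}/d\bbP_0$, and for $\Delta>1$ let $\tilde L_{\bbe}=L_{\bbe}\mathbf 1\{f(\bbe)\le\Delta\}$.

\begin{lemma}\label{lem:second}
For unit vectors $\bbe,\bbe'$ and $r=\bbe^\top\bbe'$:
\begin{itemize}
\item[(a)] $\bbE_0\tilde L_{\bbe}\ge1-C\tau/(\Delta-1)^2$;
\item[(b)] $\bbE_0\tilde L_{\bbe}\tilde L_{\bbe'}\le2\exp(|r|T\Psi(\phi)+\Delta)$;
\item[(c)] $\bbE_0L_{\bbe}L_{\bbe'}\le\exp(16\tau r^2)$ if $|r|\le1/6$.
\end{itemize}
\end{lemma}
\begin{proof}
Under both $\bbP_0$ and $\bbP_{\bbe}$, the component of the data orthogonal to $\bbe$ is a standard random walk independent of $\bX\bbe$. Under $\bbP_{\bbe}$ we have $\bX\bbe=\sqrt{(1+a)/2}\,\bz$, with $\bz$ as in Lemma~\ref{lem:ar}.

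(a) Under $\bbP_{\bbe}$, $f(\bbe)=\frac\phi2\|\bD\bz\|^2-\phi^2\|\bz\|^2$. Its mean is at most $1$ by Eq.~\eqref{eq:means}. Its variance is at most $C(\phi^2T+\phi^4T\phi^{-3})\le C\tau$, by the Frobenius bounds in the proof of Lemma~\ref{lem:ar}. Apply Chebyshev's inequality.

(b) The Gaussian densities and Eq.~\eqref{eq:id} with $b=a$ give
\[
L_{\bbe}=\exp\Big(T\Psi(\phi)+\frac{\|\bD\bX\bbe\|^2}{2}-\frac{\|\bD_a\bX\bbe\|^2}{1+a}\Big)\le\exp\Big(T\Psi(\phi)+\frac{f(\bbe)}2\Big).
\]
When $f\le\Delta$ we have $f\le f/(1+|r|)+\Delta$. Therefore
\[
\tilde L_{\bbe}\tilde L_{\bbe'}\le\exp\big(2T\Psi(\phi)+\Delta\big)\exp\Big(\frac{f(\bbe)+f(\bbe')}{2(1+|r|)}\Big).
\]
Under $\bbP_0$, the pairs $(\xi_j(\bbe),\xi_j(\bbe'))$ are independent centered Gaussian vectors whose covariance matrix has eigenvalues $1\pm|r|$. Put $t=(1-|r|)/(1+|r|)$. By Lemma~\ref{lem:det}, the last factor has expectation
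\[
\prod_jq_j^{-1/2}\big(1-t(1-q_j)\big)^{-1/2}\le2\exp\big(-(1+\sqrt t)T\Psi(\phi)\big).
\]
The claim follows from $\sqrt t\ge1-|r|$.

(c) Let $\bM=\bD\bD_a^{-1}=\bI-\phi\bS\bD_a^{-1}$ and $\bGa=(1-\phi/2)\bM\bM^\top$. Then $L_{\bbe}$ is the density ratio of $\mathcal N(\bm0,\bGa)$ to $\mathcal N(\bm0,\bI)$ at $\bD\bX\bbe$. Eq.~\eqref{eq:Da} gives $\|\bM\|\le2$ and $\|\bM-\bI\|_F\le\sqrt\tau$. Hence
\[
\|\bGa-\bI\|\le3,\qquad\|\bGa-\bI\|_F\le3\sqrt\tau+\phi\sqrt T/2\le4\sqrt\tau.
\]
Let $\gamma_j$ be the eigenvalues of $\bGa$. A bivariate Gaussian integral in each eigendirection, which is finite since $|r||\gamma_j-1|\le1/2$, gives
\[
\bbE_0L_{\bbe}L_{\bbe'}=\prod_j\big(1-r^2(\gamma_j-1)^2\big)^{-1/2}\le\exp\big(r^2\|\bGa-\bI\|_F^2\big).\qedhere
\]
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:test}}

\textbf{Part (i).} Note that $\log N\to\infty$. Define $\phi_0<\phi$ by $T\Psi(\phi_0)=(1+\epsilon/2)\log N$. The test rejects when $\hat\rho\ge2\phi_0$. We have $2\log N\le\phi_0T\le6\log N$, so eventually $H\le\phi_0T$. Lemma~\ref{lem:null} at $\phi_0$ bounds the probability of false rejection by
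\[
2N^{-2}+\sqrt2\,(3/\eta^3)^dN^{-\epsilon/2+C\eta}.
\]
For a small fixed $\eta$ this tends to zero, because $d=o(\log N)$.

Next, $\phi-\phi_0\ge2(\Psi(\phi)-\Psi(\phi_0))\ge\epsilon\Psi(\phi)/2\ge\epsilon\phi/8$. Under any law in $\calP_\phi(\calK)$, Lemma~\ref{lem:ar} with $\eta=\epsilon/8$ gives $\hat\rho\ge R(\bbe)\ge2\phi_0$ with probability at least $1-Ce^{-c\epsilon^2\tau}$. This tends to one since $\tau\ge2\log N$.

\medskip\noindent
\textbf{Part (ii).} Put $\Lambda=\log(n/s)\to\infty$, $r_0=1/512$ and $\Delta=\epsilon r_0s\Lambda/2$. By hypothesis, $\tau\le4s\Lambda$. Let $\bbe,\bbe'$ be independent and uniform on the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $L$ and $\tilde L$ be the averages of $L_{\bbe}$ and $\tilde L_{\bbe}$ over $\bbe$. Lemma~\ref{lem:second}(a) gives $\bbE_0\tilde L\to1$.

We now bound $\bbE_0\tilde L^2=\bbE_{\bbe,\bbe'}\bbE_0\tilde L_{\bbe}\tilde L_{\bbe'}$. Let $Z$ be the size of the intersection of the two supports. Given $Z$, the variable $sr$ is a sum of $Z$ independent signs. Moreover,
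\begin{equation}\label{eq:overlap}
\bbP(Z=l)\le\bbE\binom Zl\le\binom sle^{-l\Lambda}.
\end{equation}
\begin{itemize}
\item The pairs with \underline{$|r|>r_0$}: Here $Z\ge s|r|>r_0s$. By Lemma~\ref{lem:second}(b), their contribution is at most
\[
2e^{\Delta}\sum_{l>r_0s}\binom sle^{-l\Lambda}e^{(1-\epsilon)l\Lambda}\le2^{s+1}e^{-\epsilon r_0s\Lambda/2}\to0.
\]
\item The pairs with \underline{$|r|\le r_0$}: By Lemma~\ref{lem:second}(c), their contribution is at most $\bbE e^{64Y}$, where $Y=s\Lambda r^2\mathbf 1\{|r|\le r_0\}$. Since $\bbE r^2=1/n$, we have $\bbE Y\le\Lambda e^{-\Lambda}\to0$. For $0\le\lambda\le\Lambda/2$, Eq.~\eqref{eq:overlap} gives
\[
\bbE e^{\lambda sr}=\bbE(\cosh\lambda)^Z\le\exp\big(se^{-\Lambda}(\cosh\lambda-1)\big)\le\exp\big(\tfrac12s\lambda^2e^{-\Lambda/2}\big).
\]
For $0<y\le r_0$, choose $\lambda=256\Lambda y$. Once $256\Lambda e^{-\Lambda/2}\le1$, Markov's inequality gives $\bbP(|r|\ge y)\le2e^{-128s\Lambda y^2}$. Thus $\bbP(Y\ge w)\le2e^{-128w}$ for all $w>0$. The variables $e^{64Y}$ are therefore uniformly integrable, and $\bbE e^{64Y}\to1$.
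\end{itemize}
We conclude that $\bbE_0\tilde L^2\le1+o(1)$, and so
\begin{equation}\label{eq:tv}
\bbE_0|L-1|\le\bbE_0(L-\tilde L)+\big(\bbE_0(\tilde L-1)^2\big)^{1/2}\to0.
\end{equation}
Since $\bbP_0\in\calP_0$ and each $\bbP_{\bbe}\in\calP_\phi(\calK_s)$, every test has risk at least $1-\frac12\bbE_0|L-1|$.\qed

\subsection{Proof of Corollary~\ref{cor:spurious}}

Let $g(y)=4(1-e^{-2y/T})$, so that $g(T\Psi(\phi))=2\phi$. The function $g$ is increasing and concave, with $g(0)=0$. Fix a small $\epsilon>0$. Since $s\Lambda/T\le1/3<\Psi(1)$, the value $\phi_0$ in the proof of part~(i) is eventually at most one. The bound on false rejection there gives, with probability tending to one,
\[
\hat\rho\le g\big((1+\epsilon/2)\log N\big)\le g\big((1+\epsilon)s\Lambda\big)\le(1+\epsilon)g(s\Lambda).
\]
Now define $\phi$ by $T\Psi(\phi)=(1-\epsilon)s\Lambda$, so that $\tau\to\infty$. Uniformly over the laws $\bbP_{\bbe}$, Lemma~\ref{lem:ar} gives $\hat\rho\ge2\phi(1-\epsilon)\ge(1-\epsilon)^2g(s\Lambda)$ with probability tending to one. By Eq.~\eqref{eq:tv}, the same holds under $\bbP_0$.\qed

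\section{Proof of Theorem~\ref{thm:alg} (Error of Algorithm~\ref{alg})}\label{app:alg}

Let $\bD_\circ$ be $\bD$ without its first row, and let $\bV\in\bbR^{J\times(T-1)}$ have entries $\sqrt{2/T}\sin(\pi jt/T)$. Then $\bXi=J^{-1/2}\bV\bD_\circ\bX$. The rows of $\bV$ are orthonormal eigenvectors of $\bD_\circ\bD_\circ^\top$ with eigenvalues $4\sin^2\frac{\pi j}{2T}$, so $\|\bV\bD_\circ\|\le\pi J/T$.

\subsection{Auxiliary Lemma for Theorem~\ref{thm:alg}}

The step from sparse vectors to all vectors in the next proof is standard; see, for example,~\cite{LW}.

\begin{lemma}\label{lem:re}
If $C_\kappa$ is large enough, then with probability at least $1-2e^{-s\log(en/s)}$, every $\bh\perp\bv$ satisfies $\sqrt\kappa\,\|\bXi\bh\|\ge\frac78\|\bh\|-\frac{1}{8\sqrt s}\|\bh\|_1$.
\end{lemma}
\begin{proof}
Let $\bP$ project orthogonally onto $\bv^\perp$, and let $\bM=\bP(\bXi^\top\bXi-\bbE\,\bXi^\top\bXi)\bP$. Fix a unit vector $\bg$. By Assumption~\ref{as:reg}(a), $\|\bXi\bP\bg\|^2$ is a quadratic form in independent sub-Gaussian variables, of rank at most $J$ and norm at most $\kappa/J$. Eq.~\eqref{eq:hw}, extended to infinite sequences by truncation, gives
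\[
\bbP\big(|\bg^\top\bM\bg|>1/(128\kappa)\big)\le2e^{-c_\kappa J}
\]
for some $c_\kappa>0$ depending only on $\kappa$. Take a union bound over $1/4$-nets of all coordinate subspaces of dimension $\min\{2s,n\}$. These nets have at most $(12en/s)^{2s}$ points in total. With the stated probability, $|\bg^\top\bM\bg'|\le\|\bg\|\|\bg'\|/(64\kappa)$ for all $\bg,\bg'\in\calK_s$.

Split $\bh$ into blocks $\bh_i$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_i\|\bh_i\|\le\|\bh\|+\|\bh\|_1/\sqrt s$, so
\[
|\bh^\top\bM\bh|\le\frac1{64\kappa}\big(\|\bh\|+\|\bh\|_1/\sqrt s\big)^2.
\]
For $\bh\perp\bv$, Assumption~\ref{as:reg}(a) gives $\bh^\top(\bbE\,\bXi^\top\bXi)\bh\ge\|\bh\|^2/\kappa$. Hence $\|\bh\|^2/\kappa\le\|\bXi\bh\|^2+|\bh^\top\bM\bh|$, and taking square roots proves the lemma.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:alg}}

Let $\bh=\check\bu-\bbe$, which is orthogonal to $\bv$. Since $\bbe$ is $s$-sparse, $\|\bbe\|_1-\|\check\bu\|_1\le2\sqrt s\|\bh\|-\|\bh\|_1$. Since $\bbe$ is feasible, the optimality of $\check\bu$ and the triangle inequality give
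\[
\|\bXi\bh\|\le2\|\bXi\bbe\|+\lambda\big(2\sqrt s\|\bh\|-\|\bh\|_1\big).
\]
Multiply by $\sqrt\kappa$, substitute $\lambda=1/(4\sqrt{\kappa s})$, and apply Lemma~\ref{lem:re}. This yields
\[
\frac38\|\bh\|+\frac{\|\bh\|_1}{8\sqrt s}\le2\sqrt\kappa\,\|\bXi\bbe\|.
\]
The matrix $\bD_\circ$ annihilates constant vectors. So Assumption~\ref{as:reg}(b) gives
\[
\bbE\|\bXi\bbe\|^2\le\sigma^2\|\bV\bD_\circ\|_F^2/J\le(\pi\sigma J/T)^2.
\]
By Markov's inequality, $\|\bXi\bbe\|\le\pi\sigma J/(T\sqrt\gamma)$ with probability at least $1-\gamma$. Combining these bounds proves the theorem.\qed

\end{document}
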